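# Interval Features under Independent Labels: The Expected Size of the Convex Hull for Any Fixed Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval of a numeric attribute that maximizes a convex quality measure can be found among the vertices of a convex hull in coverage space. Worst-case bounds on this hull are polynomial in the number $N$ of examples. We determine its expected size when the attribute values are distinct and the labels are drawn independently from a fixed distribution on $c\ge2$ classes, each of positive probability. As $N\to\infty$, the expected number of vertices is asymptotic to $(2\ln N)^{c-1/2}/(4\Gamma(c+1/2))$, whatever the class probabilities. For a binary target this is about $0.532(\ln N)^{3/2}$. The same expression, including the constant, gives the expected number of evaluations that are necessary and sufficient for a deterministic algorithm that must handle every convex measure as a black box.

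**Keywords:** Interval features, convex hulls, coverage space, average-case complexity, random walks, scan statistics

## 1. Introduction

Rule learners and subgroup discovery systems describe a target through conditions on attributes. For a numeric attribute, a natural condition is an interval. Its quality is often a convex function of its vector of class counts, called its *stamp point*, so that some vertex of the convex hull of all stamp points is optimal.

Mampaey et al. [2015] use this observation in their BESTINTERVAL algorithm. For a binary target they prove that the algorithm takes linear time and that the hull has $O(N^{2/3})$ vertices. They expect much smaller hulls in practice, and point to the logarithmic hull size of independent points in a square. Stamp points of intervals are strongly dependent, however, so this analogy leaves their typical hull size open.

As an example, take an attribute that is unrelated to a binary target, as in the *Independent num* dataset of Mampaey et al. BESTINTERVAL evaluates the quality measure in every merge step, and so makes $\Theta(N)$ evaluations on such data. How many are needed?

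We answer this question for any fixed number $c\ge 2$ of classes. Suppose that the attribute values are distinct and the labels are independent, with fixed positive class probabilities. We prove that the number $V_N$ of hull vertices satisfies

$$\mathbb E V_N\sim\frac{(2\ln N)^{c-1/2}}{4\,\Gamma(c+1/2)}\qquad(N\to\infty). \tag{1}$$

We also show that a deterministic algorithm with black-box access to an arbitrary convex measure needs $V_N-1$ evaluations, while $V_N$ suffice. In the example, the linear number of evaluations can thus be lowered to about $0.532(\ln N)^{3/2}$ on average, and no further.

The exponent in (1) has three sources. Interval lengths range over order $\ln N$ scales. Within one scale, intervals at different locations compete like the extreme points of a Gaussian sample, which gives a factor $\sqrt{\ln N}$. Small movements of the two endpoints give a further factor $(\ln N)^{c-2}$.

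Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats the movements of endpoints, and Section 5 the competition between locations. Section 6 proves (1) and the bound on evaluations. Section 7 concludes.

## 2. Related Work

**Interval problems.** Bernholt et al. [2009] compute a superset of the planar interval hull in linear time, using constrained Minkowski sums. The same hull lists the answers to the maximum-sum segment problem with offsets [Sakai, 2024]. Jo and Köppl [2026] prove that the worst-case size of this list for binary arrays is $\Theta(N^{2/3})$. We know of no earlier determination of the expected size, even for two classes.

**Convex hulls of random walks.** The stamp points of one-sided conditions form a random walk. Under a general position assumption, Kabluchko et al. [2017] give exact expected face numbers for hulls of random walks. Pishchagina et al. [2023] deduce that the graph of a $d$-dimensional walk with continuous steps has asymptotically $2(\ln N)^d/d!$ hull vertices in expectation. These are the closest results to ours. They concern the $N$ positions of a walk, whereas intervals correspond to all of its increments.

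Replacing a walk by the cycles of a random permutation goes back to Spitzer [1956]. Bolotin and Zaporozhets [2026a,b] extend this to valuations of hulls and to absorption probabilities without general position. Our Lemma 2 is a variant of such identities.

**Extremes.** The best interval for one linear score is classically analyzed by regeneration and exponential tilting [Iglehart, 1972, Karlin and Dembo, 1992], and Lemma 4 follows that method. Siegmund and Venkatraman [1995] and Kabluchko and Wang [2014] find limit laws for the largest standardized increment. These describe an optimal value, whereas we count the intervals that can be optimal. The Poisson limit in Section 5.2 is the one that governs hulls of planar Gaussian samples [Rényi and Sulanke, 1963, Eddy and Gale, 1981].

## 3. Preliminaries and Notation

**Definition 1.** Number the examples $1,\dots,N$ by increasing attribute value. Their labels are independent, and equal $k\in\{1,\dots,c\}$ with probability $p_k>0$. An *interval* is a set $]i,j]$ of examples with $0\le i\le j\le N$. The number of vertices of the convex hull of their stamp points is $V_N$.

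Excluding the empty interval would change $V_N$ by at most $c$. Put $d=c-1$ and $\Lambda=\ln N$. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on the $p_k$ and on previously fixed constants.

Represent the classes by affinely independent points of $\mathbb R^d$, chosen so that the point $X_t$ of example $t$ has mean zero and identity covariance. For a set $T$ of examples let $S_T=\sum_{t\in T}X_t$. The stamp point of $T$ is an invertible linear image of $(|T|,S_T)$, and we identify the two.

The *weight* of $T$ under $w\in\mathbb R^{1+d}$ is $w\cdot(|T|,S_T)$. We identify $a\in\mathbb R^d$ with the positive multiples of $w=(-1,a)$, and call
$$g_a(T)=a\cdot S_T-|T|$$
the *score* of $T$ at $a$.

**Lemma 1.** The function $s(a)=\inf\{s>0:\mathbb E e^{(a\cdot X_1-1)/s}\le1\}$ is convex. As $|a|\to\infty$, the expectation equals $1$ at $s=s(a)$, we have $s(a)=|a|^2/2+O(|a|)$, and the Hessian of $s$ is $\mathrm{Id}+O(1/|a|)$.

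*Proof.* Let $\psi(v)=\ln\mathbb Ee^{v\cdot X_1}$. The defining condition is $s\psi(a/s)\le1$, and its left side is jointly convex in $(a,s)$.

With $u=a/|a|$ and $t=|a|/s$, equality means $\psi(tu)/t=1/|a|$. The left side is analytic and equals $t/2+O(t^2)$. By the implicit function theorem, $s(a)=|a|^2/2+|a|\beta(1/|a|,u)$, where $\beta$ is smooth up to $1/|a|=0$. Differentiating twice gives the claim. □

For large $|a|$, write $s=s(a)$ and $W_n=g_a(]0,n])/s$. Then $e^{W_n}$ is a martingale. It is the density of a *tilted* law $\tilde{\mathbb P}$, under which the steps remain independent. The steps of $W$ are $O(1/|a|)$, and Taylor expansion gives
$$\tilde{\mathbb E}W_1=\frac{1+O(1/|a|)}s,\qquad \widetilde{\mathrm{Var}}\,W_1=\frac{2+O(1/|a|)}s,\qquad \mathbb Ee^{W_1/2}\le e^{-1/(5s)}. \tag{2}$$

**Definition 2.** A *scale* is a power of two $\ell<N$. Put $L=\ln(N/\ell)$ and $\rho=\sqrt{\ell/L}$. The scale is *regular* if $L$ and $\rho$ exceed a sufficiently large constant. It is *central* if $L$ and $\ln\ell$ are both at least $\Lambda^{3/4}$. At a regular scale put
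$$D=\lceil\rho^2\ln\ln L\rceil,\quad \tau=(\ln L)^{2/3},\quad b=\frac{\rho\ln L}{\sqrt L},\quad H(a)=s(a)\ln(N/\rho^2).$$

We write $|a|\asymp\rho$ if $|a|/\rho$ lies between two fixed positive constants. For such $a$, the best score will be close to $H(a)$. Note that $\ln(N/\rho^2)=L+\ln L$ and $e^{C\tau}\le\Lambda^{o(1)}$.

**Definition 3.** Cut the examples into consecutive *blocks* of $D$ examples, the last possibly shorter. A *family* $F=(A,B)$ is a pair of blocks with $A$ before $B$.

- Its *middle* $J_F$ consists of the examples between the two blocks.
- Its *rest* consists of the intervals entirely before $A$ or entirely after $B$, including the empty interval. Their best score is $M_F(a)$.
- Its intervals are the sets $T_A\cup J_F\cup T_B$, where $T_A,T_B$ are possibly empty initial segments of $A,B$. Both blocks are read outward from the middle.

Let $\mathcal F$ consist of the families with $\ell-2D\le|J_F|<2\ell$. They cover all intervals with length in $[\ell,2\ell[$, and $|\mathcal F|\le CL^2e^L$. Let $\mathcal F^-$ consist of those with $\ell\le|J_F|<2\ell-2D$ that use neither the first nor the last block.

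Let $Y_A(a)$ be the best score of an initial segment of $A$, and put $Y'_A(a)=Y_A(a)-g_a(A)$. Define $Y_B,Y'_B$ likewise, and collect the four numbers in $Y(a)$.

**Definition 4.** For any four numbers $Y=(Y_A,Y'_A,Y_B,Y'_B)$, put
$$m_0(a;Y)=g_a(J_F)+Y_A+Y_B-M_F(a).$$
The *margin* $m(a;Y)$ is the minimum of $m_0(a;Y)$ and the following quantities, in which empty intervals are allowed:

1. $Y_A$ plus the least score of a prefix of $J_F$;
2. $Y_B$ plus the least score of a suffix of $J_F$;
3. $Y'_A$ minus the best score of an interval ending just before $A$;
4. $Y'_B$ minus the best score of an interval starting just after $B$.

For $Y=Y(a)$, these four quantities measure the loss from moving an endpoint out of the interior of its block. For fixed $Y$, both $m_0$ and $m$ are concave in $a$.

Hoeffding's maximal inequality and a union bound over dyadic windows give two facts. First, for large $C$, the following event has probability at least $1-e^{-10L}$:
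$$\mathcal G_F:\quad |S_I|\le C\sqrt{L\max(|I|,\ell)}\ \text{ for every interval }I\text{ in the middle or rest of }F.$$
On $\mathcal G_F$, only those of these intervals with length $O(\ell)$ can have nonnegative score when $|a|=O(\rho)$. So for $F\in\mathcal F$, the functions $m_0(\cdot;Y)$ and $m(\cdot;Y)$ are $O(\rho L)$-Lipschitz there.

Second, at a central scale, with probability at least $1-N^{-10}$,
$$|g_a(I)|\le C\rho\sqrt{D\Lambda}+D=o(\ell)\quad\text{for all }|a|\asymp\rho\text{ and all intervals }I\text{ within a block}. \tag{3}$$

## 4. Convex Hulls and Cycles

We use the following theorem of Spitzer [1956]. Given finitely many real numbers, the largest partial sum (including $0$) in a uniformly random order has the same law as the sum of the positive cycle sums of a uniformly random permutation.

**Definition 5.** In the *cycle model* of $F$, keep all labels and draw independent uniform permutations of $A$ and of $B$. Each cycle defines the hyperplane of those $w$ under which it has weight zero. These hyperplanes cut $\mathbb R^{1+d}$ into $\mathcal R$ open *regions*. Each region determines, and is determined by, the unions $T_A\subseteq A$ and $T_B\subseteq B$ of its cycles of positive weight.

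Let $Z_A(a)$ be the sum of the positive scores of the cycles in $A$, and put $Z'_A(a)=Z_A(a)-g_a(A)$. With their counterparts for $B$, these form $Z(a)$. We call the original setting the *order model*. By Spitzer's theorem, $Z(a)$ and $Y(a)$ have the same law for each fixed $a$.

**Lemma 2.** For $T_A\subseteq A$ and $T_B\subseteq B$, let $\Omega(T_A,T_B)$ be an open polyhedral cone. Suppose it depends only on the labels outside $A\cup B$ and on the stamp points of $T_A,T_B,A,B$. Then the following counts have the same expectation, for blocks of any sizes:

1. the number of pairs $(T_A,T_B)$ that are the unique heaviest initial segments of $A$ and $B$ under some $w\in\Omega(T_A,T_B)$;
2. the number of regions that meet their own cone $\Omega(T_A,T_B)$.

*Proof.* Reordering each block uniformly does not change the law of the data. Fix the labels, the two subsets, and $w$.

A set $T$ is the unique heaviest initial segment exactly when it comes first, all its nonempty final segments have positive weight, and all nonempty initial segments of its complement have negative weight.

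Apply Spitzer's theorem after adding a tiny positive amount to each number. It shows that the orders with all nonempty partial sums negative are as numerous as the permutations with all cycle sums negative. The same holds with the signs reversed. Applying this to $T$ and its complement, the orders in which $T$ is the unique heaviest initial segment are as numerous as the permutations in which $T$ consists of positive cycles and its complement of negative cycles.

This holds for every $w$. Multiply the identities for the two blocks, and multiply by the indicator of $\Omega(T_A,T_B)$. We obtain two equal sums of indicator functions of open polyhedra. The Euler characteristic is linear on such sums and takes the same nonzero value on every nonempty open polyhedron. Hence the two sums have equally many nonempty terms. Sum over $(T_A,T_B)$. □

In the cycle model, let $\sigma=\sum_\gamma|S_\gamma|$, summed over all cycles. In the order model, let $\sigma$ be the sum over both blocks of the largest $|S_T|$ of an initial or final segment. In both models the four numbers are $\sigma$-Lipschitz in $a$, and the two unprimed ones sum to at most $|a|\sigma$.

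Call a set of cycles *independent* if its vectors $S_\gamma$ are linearly independent. Its *flat* is the set of $a\in\mathbb R^d$ at which all its cycles score zero.

**Lemma 3.**

(i) $\mathbb E\mathcal R^2=O(\Lambda^{2d})$, for blocks of any sizes.

(ii) In both models, $\mathbb P(\sigma>t\sqrt D)\le Ce^{-t^2/C}$ for $t\ge0$.

(iii) The expected number of ordered tuples of distinct cycles with prescribed blocks and lengths $n_1,\dots,n_k$ is $1/(n_1\cdots n_k)$ if they fit, and zero otherwise. Given such a tuple, its sums are independent, and the other cycles form independent uniform permutations of the remaining examples.

(iv) The number of regions meeting an open convex set $\Omega\subseteq\mathbb R^d$ is at least the number of distinct flats meeting $\Omega$. It is at most the number of independent sets, including the empty set, whose flat meets $\Omega$.

*Proof.* The number of cycles is a sum of independent Bernoulli variables with total mean $O(\Lambda)$, and $k\ge1$ hyperplanes through the origin make $O(k^d)$ regions. This gives (i). Part (iii) follows by counting permutations. Part (iv) is the usual deletion and restriction induction on the hyperplanes [Zaslavsky, 1975].

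In the order model, (ii) is Hoeffding's maximal inequality. In the cycle model, let $f_n=\mathbb E\exp(\lambda\sum_\gamma|S_\gamma|)$ for one block of size $n$. The exponential formula gives
$$\sum_n f_nx^n=\frac1{1-x}\exp\Big(\sum_{n\ge1}\frac{x^n}{n}\big(\mathbb Ee^{\lambda|S_{]0,n]}|}-1\big)\Big).$$
The inner bracket lies between $0$ and $C\lambda\sqrt n\,e^{C\lambda^2n}$. At $x=e^{-2C\lambda^2}$, the exponent is therefore bounded uniformly in $\lambda>0$. Since $f_n$ is a partial sum of the nonnegative coefficients of the exponential, $f_n=O(e^{2C\lambda^2n})$. Markov's inequality finishes the proof. □

## 5. High-Scoring Intervals

### 5.1. Tail Estimates

**Lemma 4.** Let $|a|\to\infty$ and $h=\ln(n/s)\to\infty$, where $s=s(a)$. Give each interval $I\subseteq\,]0,n]$ the coordinates
$$y=g_a(I)/s-h,\qquad z=(|I|/s-h)/\sqrt{2h}. \tag{4}$$

(i) The largest $y$ is bounded in probability.

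(ii) Suppose also $|a|\ge h$, and fix $0<\delta<1$. There is a random collection of disjoint intervals whose points $(y,z)$ converge to a Poisson process with intensity $(1-O(\delta))e^{-y}\nu(z)\,dy\,dz$. Here $\nu$ is the standard normal density.

*Proof.* Extend $W$ indefinitely and cut it into *rounds*. A round ends as soon as $W$ has fallen at least $\delta$ below its value at the start of the round. Rounds are independent and identically distributed, and each falls by $\delta+o(1)$. By Kolmogorov's inequality, $\min_{t\le n}W_t\sim-n/s$ in probability. So $(1+o(1))n/(s\delta)$ rounds end by time $n$, in probability.

Let $T$ be the first time that $W$ exceeds $x=h+y$, for fixed $y$, and let $E$ be the end of the first round. Overshoots are $o(1)$, so $\tilde{\mathbb P}(E<T)=\mathbb E[e^{W_E};E<T]\to e^{-\delta}$. Consequently
$$\mathbb P(T<E)=\tilde{\mathbb E}[e^{-W_T};T<E]\sim(1-e^{-\delta})e^{-x}.$$
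The largest increment of $W$ is at least the largest rise of a completed round. It is at most the largest rise of a started round plus $\delta+o(1)$. This proves (i).

For (ii), under $\tilde{\mathbb P}$ the walk at any given time lies below its running maximum by an amount bounded in probability. By (2) and the central limit theorem, $(T/s-h)/\sqrt{2h}$ is thus asymptotically standard normal. It is asymptotically independent of $\{T<E\}$, since that event is decided, up to probability $o(1)$, by the first $sh^{1/4}$ steps. As $e^{-W_T}\sim e^{-x}$, the same normal limit holds under $\mathbb P(\cdot\mid T<E)$.

By the strong Markov property, the further rise after $T$ is asymptotically an independent standard exponential variable. It takes $O(s)$ steps in probability. From each of the first $\lfloor(1-\delta)n/(s\delta)\rfloor$ rounds, take the interval from its start to its highest point. The Poisson limit theorem gives (ii). □

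A *small cube* is a cube of side $\rho/\sqrt L$ whose points satisfy $|a|\asymp\rho$. By Lemma 1, $H$ is within $O(\rho^2)$ of an affine function on such a cube.

**Lemma 5.** Let $Q$ be a small cube at a regular scale.

(i) The expected number of families with $g_a(J_F)\ge H(a)+t\rho^2$ for some $a\in Q$ is at most $Ce^{-t/C}$ for $t\ge0$, and at most $Ce^{C|t|}$ for $t<0$.

(ii) Let $F\in\mathcal F$ and let $2\le k\le e^{L/2}$ be an integer. With probability at least $1-2^{-k}$, we have $M_F\ge H-C\rho^2\ln k$ throughout $Q$.

*Proof.* For all real $x$ and $|a|\asymp\rho$,
$$\sum_{j\ge0}\mathbb P(W_{jD}\ge x)\le Ce^{-x}. \tag{5}$$
For $x\le0$ this follows from $\mathbb P(W_n\ge x)\le e^{-x/2-n/(5s)}$. A level $x>0$ is reached with probability at most $e^{-x}$, and the same inequality applies after the first passage.

For (i), the affine approximation of $H$ reduces the question to the corners of $Q$. Apply (5) at each corner, for each of the $O(N/\rho^2)$ choices of $A$.

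For (ii), the rest contains $k$ disjoint stretches of length $\lfloor N/(3k)\rfloor$. Let $f(a)$ be the best score in one stretch minus $H(a)$. By Lemma 4(i), with probability at least $1/2$ we have $|f|\le C\rho^2\ln k$ at the center and at all corners of $Q$.

Now $f$ is within $O(\rho^2)$ of a convex function. The corners therefore bound it from above throughout $Q$, and reflection in the center then bounds it from below. The $k$ stretches are independent, which gives (ii). □

**Definition 6.** For constants $C_0,C_1\ge3$ chosen below, put
$$\mathcal A=\{a:\rho/C_0\le|a|\le C_0\rho\},\qquad \mathcal N_F=\{a\in\mathcal A:g_a(J_F)\ge H(a)-C_1\tau\rho^2\}.$$
A family $F\in\mathcal F$ is a *candidate* if $\mathcal N_F$ is nonempty with diameter less than $b/2$. For a candidate, choose $\hat a\in\mathcal N_F$, and let $Q_F$ be the open cube with center $\hat a$ and half-side $b$. All of this depends only on the middle.

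A region is *live* if, under some $w$ in it, $T_A\cup J_F\cup T_B$ is at least as heavy as every interval of the rest.

**Lemma 6.** For suitable $C_0,C_1$, the following hold at every regular scale.

(i) The expected number of non-candidates $F\in\mathcal F$ with $\mathcal N_F\ne\emptyset$ is $O(L^{-2})$.

(ii) For an affine subspace $U$ of dimension $r$, the expected number of candidates with $Q_F\cap U\ne\emptyset$ is at most $L^{r/2}e^{C\tau}$.

(iii) Every live region of a family in $\mathcal F$ belongs to a candidate with $\sigma\le\tau\rho$, and contains some $a\in Q_F$ with $m_0(a;Z(a))\ge0$, apart from exceptions whose expected total number is $O(\Lambda^dL^{-2})$.

*Proof.* (i) The function $g_a(J_F)-H(a)$ is concave, with Hessian at most $-(L/2)\mathrm{Id}$ near $\mathcal A$. Suppose two points of $\mathcal N_F$ are at distance at least $b/2$, and consider the initial piece of length $b/2$ of the segment between them. At its midpoint, the function is at least $\rho^2((\ln L)^2/64-C_1\tau)$. Apply Lemma 5(i) to $O(L^{d/2})$ small cubes.

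(ii) The points of $\mathcal A$ within $\sqrt d\,b$ of $U$ are covered by $O(L^{r/2}(\ln L)^d)$ small cubes. Apply Lemma 5(i) with $t=-C_1\tau$.

(iii) First discard $F$ if $\mathcal G_F$ fails, if $\sigma>\rho L$, or if $M_F<H-C\rho^2\ln L$ somewhere on $\mathcal A$. This has probability $O(e^{-5L})$, by Lemma 3(ii) and Lemma 5(ii) with $k=\lceil L^2\rceil$. By Cauchy–Schwarz and Lemma 3(i), the discarded regions are within the allowance.

For a remaining family, the stamp point $(n,S)$ of $T_A\cup J_F\cup T_B$ has $\ell/2\le n\le3\ell$ and $|S|\le C_2\rho L$. The same bound on $|S|$ holds for intervals of the rest of length at most $3\ell$. Here $C_2\ge1$ does not depend on $C_0$, and we set $C_0=5C_2$.

Let $w=(-\theta,v)$ witness that a region is live. The rest contains both shorter and longer intervals, so $v\ne0$. Normalize $|v|=C_0\rho$. Then
$$M_F(v)\ge L|v|^2/4>|v|C_2\rho L.$$
The best interval of the rest at $v$ is thus longer than $3\ell$, and it is heavier than $(n,S)$ whenever $\theta\le1$. Hence $\theta>1$, and $a=v/\theta$ has $|a|<C_0\rho$. Comparison with the empty interval gives $|a|\ge n/|S|\ge\rho/C_0$. Therefore
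$$a\in\mathcal A,\qquad g_a(J_F)\ge M_F(a)-C_0\rho\sigma. \tag{6}$$

Next let $E$ be the event that $\sigma>\tau\rho$, or that $M_F<H-C\tau\rho^2$ somewhere on $\mathcal A$. By Lemma 3(ii) and Lemma 5(ii) with $k=\lceil e^\tau\rceil$, its probability decays faster than any power of $L$.

The middle is independent of $E$, $\sigma$ and $\mathcal R$. Split according to $t-1\le\sigma/\rho<t$. By (6), Lemma 5(i) and Hölder's inequality, the expected number of remaining live regions on $E$ is at most
$$\sum_{t\ge1}L^Ce^{Ct}\Lambda^d\max_F\Big(\mathbb P(\sigma\ge(t-1)\rho)\,\mathbb P(E)\Big)^{1/4}=O(\Lambda^dL^{-2}).$$
Off $E$, (6) gives $a\in\mathcal N_F$ if $C_1$ is large. Part (i) disposes of the non-candidates. □

### 5.2. Competition along a Line

We now count, in the order model, the families that can win on a line through the origin. Put $\kappa=\sqrt{2/\pi}\,\ln2$.

**Property 1.** Let $\eta>0$ tend to zero as $N\to\infty$. Uniformly over central scales and unit vectors $u$,
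$$\sum_{F\in\mathcal F}\mathbb P\big(m_0(a;Y(a))\ge-\eta\rho^2\text{ for some }a\in\mathbb Ru,\ |a|\asymp\rho\big)\le(\kappa+o(1))\sqrt L,$$
$$\sum_{F\in\mathcal F^-}\mathbb P\big(m(a;Y(a))>\eta\rho^2\text{ for some }a\in\mathbb Ru\cap\mathcal N_F\big)\ge(\kappa-o(1))\sqrt L.$$

*Proof.* We treat $a=ru$ with $r>0$ and obtain $\kappa/2$. The other ray is the same. By Lemma 6(i), the expected number of families counted on both rays in the second sum is $o(1)$.

Fix $R>0$ and cut the range of $r$ into consecutive *windows*. For the window starting at $r_0$, put $s=s(r_0u)$ and $h=\ln(N/s)$. The window consists of those $r$ for which
$$\zeta=(1-r_0/r)\sqrt{2h}\in[0,R].$$
Limits below are taken along arbitrary sequences of scales, directions and windows, which gives uniformity. Constants may depend on $R$.

*Step 1: coordinates.* Use the coordinates (4) at $r_0u$, with $n=N$. Direct substitution and Lemma 1 give
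$$g_{ru}(I)-H(ru)=\frac{rs}{r_0}\big(y+\zeta z+\beta(\zeta)\big),$$
where $\beta$ is bounded and independent of $I$. Call $y+\zeta z$ the *value* of $I$.

For every family, in $\mathcal F$ or not, let $y_F$ be the largest $y$ of its intervals, and let $z_F$ be the $z$ of its middle. Since $D=o(s\sqrt h)$, its best value is $y_F+\zeta z_F+o(1)$. Intervals in no family lie within a block, and by (3) their values tend to $-\infty$.

*Step 2: the first moment.* We claim that for each fixed real interval $G$, possibly unbounded, and uniformly for $|y|\le L^{1/4}$,
$$\mathbb E\#\{F:y_F>y,\ z_F\in G\}\le e^{-y}\Big(\int_G\nu+o(1)\Big). \tag{7}$$

Let $x=h+O(L^{1/4})$ and $\chi(t)=e^{-t}\mathbf 1_{t>0}$. Then $\mathbb P(W_n>x)=e^{-x}\tilde{\mathbb E}\chi(W_n-x)$. We sum this over the multiples $n$ of $D$, writing $z$ for the coordinate of the length $n$.

Terms with $n>C\ell$ total $O(e^{-2x})$, by the last bound in (2). Among the $O(L)$ other terms, those with $|z|>L^{1/8}$ have $\tilde{\mathbb E}\chi(W_n-x)\le C\exp(-L^{1/4}/C)$, by Hoeffding's inequality. For $|z|\le L^{1/8}$, since $\chi$ has bounded variation, (2) and the Berry–Esseen theorem give
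$$\tilde{\mathbb E}\chi(W_n-x)=(1+o(1))\frac{\nu(z)}{\sqrt{2h}}+O(\ell^{-1/2}).$$
The spacing of $z$ is $D/(s\sqrt{2h})\to0$. Thus the sum over $z\in G$ is at most $e^{-x}(s/D)(\int_G\nu+o(1))$.

Apply this with $x=h+y-\xi$, where $\xi=(Y_A+Y_B)/s$ is independent of the middle. The event $\sigma>\tau\rho$ contributes $o(e^{-y})$ to (7), by (5) and Lemma 3(ii). Off that event, $\xi=O(\tau)$. Tilting at the first passage time gives
$$\mathbb Ee^{Y_B/s}\le1+\int_0^\infty e^t\,\mathbb P\big(\max_{n\le D}W_n>t\big)dt\le1+\tilde{\mathbb E}\max_{n\le D}W_n=(1+o(1))\frac Ds,$$
since $D/s\to\infty$. The same holds for $A$, which can be chosen in $(1+o(1))N/D$ ways. As $(N/D)(D/s)^2(s/D)=e^h$, this proves (7).

*Step 3: the Poisson limit.* The disjoint intervals of Lemma 4(ii) with bounded $z$ belong to distinct families. Each such family has $y_F\ge y$ and $z_F=z+o(1)$. So on a rectangle $]y,\infty[\times G$ with $G$ bounded, the count of families is at least the count of those intervals, with probability $1-o(1)$. By (7), the two counts differ with probability at most $O(\delta)+o(1)$.

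Let $\delta\to0$. The points $(y_F,z_F)$ converge to a Poisson process $\Pi$ with intensity $e^{-y}\nu(z)\,dy\,dz$, and their mean measures converge too.

A linear function is largest at an end of the window. Recentering the coordinates at the right end takes bounded sets to bounded sets, and conversely. Applying (7) at both ends therefore gives the following, for each fixed $t$:

(∗) The expected number of families that reach value $-t$ in the window, but whose point lies outside a large compact set, is arbitrarily small.

Consider the upper envelope of the lines $y+\zeta z$ with $(y,z)\in\Pi$. Parametrize two lines by their slopes and their crossing point $(\zeta,v)$. By the Mecke formula, the expected number of breakpoints in $[0,R]$ is
$$\frac12\int_0^R\!\!\iiint|z-z'|\,e^{-2v+\zeta(z+z')}\nu(z)\nu(z')\exp\big(-e^{-v+\zeta^2/2}\big)\,dz\,dz'\,dv\,d\zeta=\frac R{\sqrt\pi}. \tag{8}$$
Here we used $e^{\zeta z}\nu(z)=e^{\zeta^2/2}\nu(z-\zeta)$, and that two independent standard normal variables have mean distance $2/\sqrt\pi$.

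*Step 4: the upper bound.* The point of $F$ is independent of $M_F$. For $0\le t\le L^{1/5}$, (7) at both ends shows that at most $Ce^{2t}$ families reach value $-t$, in expectation. By Lemma 5(ii), the best value in the rest falls below $-t$ somewhere in the window with probability at most $C\exp(-e^{t/C})$. At $t=L^{1/5}$ this probability is $o(1/|\mathcal F|)$. Summing over integer $t$ and using (∗), we may restrict to points in a compact set, at an arbitrarily small cost.

For a given $F$, the families that are not contained in its rest put $O(\ell/N)=o(1)$ points in a compact set, in expectation. Those in its rest thus still converge to $\Pi$.

The contribution of the window is consequently at most $\int p\,e^{-y}\nu\,dy\,dz+o(1)$. Here $p(y,z)$ is the probability that the line $y+\zeta z$ reaches the envelope of $\Pi$ on $[0,R]$, which is continuous in $(y,z)$. By the Mecke formula, the integral is the expected number of lines on the envelope. By (8), this is $1+R/\sqrt\pi$.

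Bounded $z_F$ means $|J_F|\sim r_0^2L/2$. For fixed $\varepsilon>0$, each of the $O(\sqrt L)$ windows with $r_0/\rho\notin[\sqrt2-\varepsilon,2+\varepsilon]$ therefore contributes $o(1)$ to the sum over $\mathcal F$. The number of other windows is
$$\big(\tfrac12\ln2+O(\varepsilon)+o(1)\big)\sqrt{2L}/R. \tag{9}$$
Let $N\to\infty$, then $\varepsilon\to0$, then $R\to\infty$.

*Step 5: the lower bound.* Take a window with $r_0/\rho\in[\sqrt2+\varepsilon,2-\varepsilon]$, and fix $\delta>0$. Count a family if it beats all others by $\delta$ at some $\zeta$, and the winner at some later $\zeta$ in the window has $z$ larger by at least $\delta$. By Step 3 and Fatou's lemma, the expected count has lower limit at least $R/\sqrt\pi$, up to an error that vanishes with $\delta$.

The length of an optimal interval is nondecreasing in $r$, because $g_{ru}(I)/r=u\cdot S_I-|I|/r$. So no family is counted in two windows.

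Fatou's lemma also allows us to impose conditions that hold for all counted families with probability $1-o(1)$. We impose $F\in\mathcal F^-$ and, by Step 2, $\sigma\le\tau\rho$. As the winning values are bounded in probability, we may then impose $ru\in\mathcal N_F$.

Each competitor in Definition 4 belongs to another family or lies within a block. Hence $m(ru;Y(ru))>\eta\rho^2$ for large $N$. The number of windows is again given by (9), which finishes the proof. □

## 6. Interval Features

### 6.1. The Size of the Hull

**Property 2.** In the model of Definition 1, with $c\ge2$ and $p_1,\dots,p_c>0$ fixed,
$$\mathbb EV_N=(1+o(1))\frac{(2\ln N)^{c-1/2}}{4\,\Gamma(c+1/2)}.$$

*Proof. Step 1: reduction to lines.* Intervals of length $O(\Lambda)$ give $O(\Lambda^d)$ vertices, since each axis-parallel line in coverage space contains at most two vertices.

For fixed $\varepsilon>0$, each interval of length at least $\varepsilon N$ crosses one of $O(1)$ fixed cuts. Take $A$ and $B$ to be the two sides of a cut. Lemmas 2 and 3(i) then bound the expected number of these vertices by $O(\Lambda^d)$. Only regular scales remain.

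Suppose an interval of $F$ has a stamp point $x$ that is a vertex, exposed by $w$. Its parts $T_A,T_B$ are the unique heaviest initial segments under $w$. Moreover, $w$ lies in the open cone where $x$ is heavier than every stamp point of the rest other than $x$. By Lemma 2, the expected number of such intervals is at most the expected number of live regions.

We apply Lemma 6(iii), whose exceptions total $O(\Lambda^d)$ over all scales, and then Lemma 3(iv). By Lemmas 3(iii) and 6(ii), independent sets of $k$ cycles contribute at most
$$(C\Lambda)^kL^{(d-k)/2}e^{C\tau}$$
per scale. Three groups of terms are negligible:

- The terms with $k\le d-2$ total at most $\Lambda^{d+o(1)}$.
- For $k=d$ the flat is a point. As $\rho$ grows geometrically, a given point can lie in a cube $Q_F$ at only $O(1)$ scales. These terms also total at most $\Lambda^{d+o(1)}$.
- The terms with $k=d-1$ at the $O(\Lambda^{3/4})$ non-central scales total at most $\Lambda^{d+1/4+o(1)}$.

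It remains to consider $k=d-1$, where the flats are lines, at a central scale. Put
$$\omega=\frac{(2\ln\ell)^{d-1}}{(d-1)!},\qquad\eta=L^{-1/4}.$$

*Step 2: comparing the two models.* Call a set of $d-1$ cycles, with lengths $n_i$ and sums $S_i$, *good* if for every $i$
$$\Lambda\le n_i\le\rho^2e^{-\sqrt\Lambda},\qquad |S_i|\le\rho,\qquad \operatorname{dist}\big(S_i,\operatorname{span}\{S_j:j\ne i\}\big)\ge\sqrt{n_i}/\Lambda.$$
Given the first condition, the others fail with probability $O(\Lambda^{-1/2})$. This follows from Chebyshev's inequality, and from Berry–Esseen in a direction orthogonal to the span.

Weight sets of cycles as in Lemma 3(iii). For full blocks, the good sets have total weight $(1+O(\Lambda^{-1/4}))\omega$, and the others have total weight $O(\Lambda^{-1/4})\omega$. A shorter last block only lowers the weights. By Lemma 6(ii), the sets that are not good contribute $o(\omega\sqrt L)$. For $d=1$ there is only the empty set, which is good.

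Condition on a good set, with line $U$ in direction $u$. The basis dual to the $S_i$ in their span has norms at most $\Lambda/\sqrt{n_i}$. Thus $U$ passes within $\Lambda\sum_i\sqrt{n_i}\le\rho/L^2$ of the origin. For $a\in U$, let $a'$ be the nearest point of $\mathbb Ru$, so that $|a-a'|\le\rho/L^2$.

Condition also on the labels outside $A\cup B$, and suppose that $F$ is a candidate whose cube meets $U$. Let $Z^\circ$ be the four numbers computed without the chosen cycles. These cycles score zero on $U$, so $Z(\hat a)-Z^\circ(\hat a)=O(b\sigma)$.

By Lemma 3(iii) and Spitzer's theorem, $Z^\circ(\hat a)$ has the law of $Y(\hat a)$ for blocks shortened by $\sum n_i$ examples in total. Couple the two models so that these vectors agree. Then restore the blocks of the order model by appending fresh examples at their outer ends. Except with conditional probability $O(\Lambda^{-1/2})$, the following hold:

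- Restoring the blocks changes the four numbers by $O(\rho^2/L)$, by Kolmogorov's inequality.
- In both models $\sigma\le\tau\rho$, by Lemma 3(ii).
- No other cycle of length at least $\Lambda$ scores zero on all of $U$. Such a cycle has $u\cdot S_\gamma=0$, and by Berry–Esseen their expected number is $O(\sum_{n\ge\Lambda}n^{-3/2})$.

Summed over $F$, the exceptional probabilities total $o(\sqrt L)$, by Lemma 6(ii). Failures of $\mathcal G_F$ total $o(1)$. Outside these events, the Lipschitz bounds and $b\tau\rho=o(\eta\rho^2)$ give
$$m(a;Z(\hat a))=m(a';Y(a'))+o(\eta\rho^2)\qquad(a\in U\cap Q_F), \tag{10}$$
and the same for $m_0$.

*Step 3: the upper bound.* If $\sigma\le\tau\rho$, then $Z(a)-Z(\hat a)=o(\eta\rho^2)$ on $Q_F$. Every region retained by Lemma 6(iii) therefore meets the open convex set
$$\Omega^+=\{a\in Q_F:m_0(a;Z(\hat a))>-\eta\rho^2/2\}.$$
Use this set when applying Lemma 3(iv) in Step 1. For each good set, (10) and Property 1 show that the probabilities that $U$ meets $\Omega^+$ sum over $F$ to at most $(\kappa+o(1))\sqrt L$. The lines at this scale thus contribute at most $(\kappa+o(1))\omega\sqrt L$.

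*Step 4: the lower bound.* Let $F\in\mathcal F^-$ be a candidate satisfying $\mathcal G_F$. Then $g_a(J_F)\ge\ell/C$ on $Q_F$, since $H(\hat a)\ge\ell/C$ and $b\rho L=o(\ell)$. Apply Lemma 2 to the cone over those $a\in Q_F$ for which
$$m\big(a;\,g_a(T_A),-g_a(A\setminus T_A),g_a(T_B),-g_a(B\setminus T_B)\big)>0.$$

Consider an interval $]i,j]$ counted in the order model, with witness $a$, and assume (3). By the four side conditions of Definition 4, $i$ is the unique minimizer of $t\mapsto g_a(]0,t])$ up to the start of $B$. Likewise, $j$ is its unique maximizer from the end of $A$ on. By (3), this function is larger everywhere on $B$ than anywhere on $A$. So the two ranges extend to the end of $B$ and to the start of $A$, respectively.

It follows that $]i,j]$ beats every other interval outside the rest. It beats the rest because $m_0>0$. Its stamp point is therefore a vertex, attained by no other interval. Its endpoints are interior to their blocks and its length lies in $[\ell,2\ell[$, so it is counted for only one family and one scale. Failure of (3) costs $o(1)$ in expectation.

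In the cycle model, when $\sigma\le\tau\rho$, every region meeting the open convex set
$$\Omega^-=\{a\in Q_F:m(a;Z(\hat a))>\eta\rho^2/2\}$$
is counted. By Lemma 3(iv), there are at least as many such regions as distinct lines meeting $\Omega^-$. Good sets satisfying the third item of Step 2 have distinct lines.

Now fix a good set and use the second part of Property 1. By Lemma 6(i), the families counted there may be assumed to be candidates. Their witness $a'$ lies in $\mathcal N_F$, so the corresponding point $a\in U$ lies in $Q_F$. By (10), it lies in $\Omega^-$. The scale thus contributes at least $(\kappa-o(1))\omega\sqrt L$ vertices.

*Step 5: summation.* The numbers $x=\ln\ell$ have spacing $\ln2$, and $L=\Lambda-x$. Hence
$$\mathbb EV_N\sim\int_0^\Lambda\sqrt{\frac{2(\Lambda-x)}\pi}\,\frac{(2x)^{d-1}}{(d-1)!}\,dx=\frac{2^{d-3/2}}{\Gamma(d+3/2)}\Lambda^{d+1/2}.$$
Substituting $d=c-1$ gives the result. □

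### 6.2. Complexity Analysis

Consider algorithms that know the data, may evaluate a convex measure $\varphi:\mathbb R^c\to\mathbb R$ at arbitrary points, and have no other access to it. For a given dataset, let $q$ be the least number such that some deterministic algorithm finds an optimal interval for every convex $\varphi$ with at most $q$ evaluations.

**Property 3.** For every dataset, $V_N-1\le q\le V_N$. A randomized algorithm that succeeds with probability at least $2/3$ for every convex $\varphi$ needs a budget of at least $2V_N/3-1$ evaluations.

*Proof.* Evaluating all vertices suffices.

For the lower bounds, choose for each vertex $v$ an affine function $f_v$ that vanishes at $v$ and is at most $-1$ at all other stamp points. For sufficiently small $\varepsilon>0$, the convex function
$$\varphi_*(x)=\max_v\big(f_v(x)+\varepsilon|x-v|^2\big)$$
is nonpositive at all stamp points. So $v$ is the unique best stamp point for $\varphi_v=\max(\varphi_*,f_v+\varepsilon/5)$.

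This function differs from $\varphi_*$ only at distance less than $1/2$ from $v$. These balls are disjoint, since stamp points are integral. A deterministic algorithm with a budget of $k$ evaluations therefore behaves identically on all but $k$ of the $\varphi_v$, and is correct on at most $k+1$ of them. Averaging over a uniformly random $v$ gives the randomized bound. □

**Corollary 1.** Under the assumptions of Property 2, $\mathbb Eq\sim(2\ln N)^{c-1/2}/(4\Gamma(c+1/2))$.

For a binary target and sorted data, $V_N$ evaluations can be attained in linear total time. Collect the $O(N)$ points generated by BESTINTERVAL, keep the two extreme ones for each length, and compute their hull before evaluating $\varphi$.

## 7. Conclusions

We determined the expected size of the interval hull for independent labels and any fixed number of classes. It grows as $(\ln N)^{c-1/2}$, with an explicit constant that does not depend on the class probabilities. This also determines, asymptotically, how far the number of evaluations can be reduced on such data by a deterministic algorithm that must handle all convex measures.

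The lower bound uses measures adapted to the dataset, so a particular measure such as Information Gain may need fewer evaluations. We have not quantified the $o(1)$ term, which may be substantial at practical sample sizes. The second-order term, the fluctuations of $V_N$, and labels that depend on the attribute are left open.
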